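\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mkc}{\mathsf{Max}\mbox{-}k\mbox{-}\mathsf{Cut}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\PP}{\mathbb{P}}

\title{Online Max-$k$-Cut: Limits of the Greedy Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the greedy algorithm for the maximum $k$-cut problem when the vertices arrive in the best possible order. Banerjee and Ding proved that for $k=2$ some order always leads to an optimal cut. For general $k$, every order cuts at least a $1-1/k$ fraction of the edges. We show that, as $k$ grows, the guarantee of the best order degrades to this trivial one.
1) For every sufficiently large $k$ there are simple graphs whose optimal partition leaves an $o(1/k)$ fraction of the edges uncut, while greedy leaves a $(1-o(1))/k$ fraction uncut under every order and every way of breaking ties.
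2) If parallel edges are allowed, as in the theorem of Banerjee and Ding, then optimality fails for every $k\ge3$.
3) For each fixed $k$ the order does help a little: some order always achieves the ratio $1-1/k+1/(2k^3)$.

Hence the worst-case ratio of greedy under the best order is $1-\frac1k+O\big(\frac{\log\log k}{k\log k}\big)$, and the last term is positive for every $k\ge 3$.
\end{abstract}

\tableofcontents

\section{Introduction}
The first part of this paper determines, to first order in $1/k$, how much the greedy algorithm for $\mkc$ loses under the best order of arrival. The second part treats a fixed number of parts.

\subsection{Greedy Algorithms and the Best Order}
In the vertex arrival model the vertices of a graph $G$ appear in some order $\pi$, each with its edges to the earlier ones. An online algorithm $\mathbf A$ for $\mkc$ assigns each vertex on arrival, and for good, to one of $k$ parts. Its value $\mathbf A(G,\pi)$ is the number of edges between different parts. The algorithm is \emph{greedy} if it always picks a part to which the new vertex has the fewest edges. At most a $1/k$ fraction of the new edges go to such a part. So a greedy algorithm cuts at least a $1-1/k$ fraction of all edges in any order, which is also what a uniformly random partition achieves on average.

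Banerjee and Ding \cite{BD} proposed to compare online problems by what can be achieved under the \emph{best} order. For $\mathsf{MinCut}$ and for $\mathsf{MaxCut}$ they gave a greedy algorithm which, on every loopless graph, finds an optimal cut under some order. They proved the same for submodular maximization, and called this the \emph{greedy property}.

There is good reason to expect the property for $\mkc$ too. It holds for $k=2$. It also holds for every $k$ on $k$-colorable graphs: reveal the color classes one after another and break ties toward the part of least index. One might hope at least for an approximate version on graphs that are nearly $k$-colorable.

\subsection{More Than Two Parts}
We show that even the approximate version is false. Let $\alpha_k$ be the infimum, over all loopless graphs, of the ratio between the best greedy cut and the maximum $k$-cut. Here parallel edges are allowed, and both the order and the resolution of ties may be chosen with full knowledge of the graph. Then $\alpha_2=1$ by \cite{BD}. For $k\ge3$ we prove that $\alpha_k<1$ and
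\begin{equation}\label{eq:summary}
1-\frac1k+\frac1{2k^3}\ \le\ \alpha_k\ \le\ 1-\frac1k+O\Big(\frac{\log\log k}{k\log k}\Big).
\end{equation}
Thus the best order can lose a $(1-o(1))/k$ fraction of the optimum, while no order ever loses more than $1/k$. The upper bound (Theorem \ref{thm:main}) is our main result, and it holds already for simple graphs. The other two statements are Theorems \ref{thm:fixed} and \ref{thm:positive}.

The hard instance is a random $k$-partite graph with a few random edges added inside its classes. The difficulty is that the order is chosen after the graph is known, and there are too many orders for a union bound. We therefore keep only a coarse \emph{record} of a run. Each part is divided into consecutive blocks, and we remember in which order the parts complete their $\ell$th block. The greedy rule then imposes one constraint on each vertex, and these constraints are independent. A first moment computation compares the freedom which early ties give to the order with the cost of steering a part toward one planted class. Without the added edges these two quantities agree to leading order. With them the cost is larger, and almost no part can be steered.

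\section{Results Under the Best Order}
\subsection{Problem Definition and Notations}
Graphs have no loops, but may have parallel edges unless they are called simple. As in \cite{BD}, $|v,X|$ is the number of edges between a vertex $v$ and a set $X$. We write $[k]=\{1,\dots,k\}$. A partition $(X_1,\dots,X_k)$ of the vertices of $G=(V,E)$, with empty parts allowed, \emph{cuts} the edges whose ends lie in different parts. The largest number of edges cut by such a partition is $opt_k(G)$.

\begin{algorithm}[h!]
\caption{A greedy run for $\mkc$}
\begin{algorithmic}[1]
\STATE {\bf Input:} A graph $G$ and an order $v_1,\dots,v_n$ of its vertices.
\STATE {\bf Output:} A partition $(X_1,\dots,X_k)$.
\STATE Start with $X_1,\dots,X_k$ empty.
\FOR{$t=1,\dots,n$}
\STATE Choose any $j\in[k]$ minimizing $|v_t,X_j|$ and add $v_t$ to $X_j$.
\ENDFOR
\end{algorithmic}
\label{alg:greedy}
\end{algorithm}

A \emph{greedy run} is any execution of Algorithm \ref{alg:greedy}, with any order and any choices among ties. This includes algorithms that put the first $k$ vertices in distinct parts, as the one in \cite{BD} does for $k=2$. Let $gr_k(G)$ be the largest number of edges cut by a greedy run. Then
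$$\alpha_k=\inf_G \frac{gr_k(G)}{opt_k(G)},$$
where $G$ ranges over graphs with at least one edge.

We write $\Po(\mu)$ for a Poisson variable of mean $\mu$. We use the standard tail bound
\begin{equation}\label{eq:tail}
\PP[\Po(\mu)\le\mu-t]\le e^{-t^2/(2\mu)}\qquad(\mu>0,\ t\ge0).
\end{equation}

\subsection{Related Work}
The closest result is the greedy property of $\mathsf{MaxCut}$ in \cite[Section 4]{BD}. Its proof exchanges the two sides of an optimal cut on the vertices not yet revealed. We know of no earlier bound on $\alpha_k$ for $k\ge3$, other than the bound $1-1/k$ for arbitrary orders, which goes back to Sahni and Gonzalez \cite{SG}.

Random orders have received more attention. Mathieu and Schudy \cite{MS} used greedy placement in random order to obtain approximation schemes for dense instances of $\mathsf{MaxCut}$. Costello, Shapira and Tetali \cite{CST} showed that on general graphs a random order does not improve the ratio $1/2$. Theorem \ref{thm:main} gives a conclusion of this kind, asymptotically in $k$, for all orders at once.

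Caragiannis and Rathi \cite{CR} study the loss of the best greedy order under the name \emph{price of serial dictatorship}. They show that it is $1$ for maximum weight bipartite matchings and arborescences, and between $3/2$ and $2$ for maximum satisfiability. The number $1/\alpha_k$ is the corresponding price for $\mkc$ with the most favorable ties.

Our random graph is an instance of the stochastic block model \cite{HLL}. The first moment method and the change of measure in Lemma \ref{lem:poisson} are standard tools.

\subsection{Planted Graphs with Many Parts}
We begin with a bound on the chance that one Poisson count is the smallest among many, even if its mean is somewhat lower than the others.

\begin{lemma}\label{lem:poisson}
Let $\ell,r\ge1$ be integers and let $0\le\delta\le\ell$. Let $Y\sim\Po(\ell-\delta)$ and $Z_1,\dots,Z_r\sim\Po(\ell)$ be independent. If $q\ge e^{-\ell}+\ell/(r+1)$ then
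$$\PP\big[Y\le\min(Z_1,\dots,Z_r)\big]\le\min\Big\{e^{\delta}q,\ \big(e^{\delta^2/\ell}q\big)^{1/2}\Big\}.$$
\end{lemma}

\begin{proof}
Put $Z=\min(Z_1,\dots,Z_r)$ and let $Z_0\sim\Po(\ell)$ be independent of the other variables. For $a\ge1$ we have $\PP[Z_0=a]\le\ell\,\PP[Z_0=a-1]$. By symmetry $\PP[Z_0<Z]\le1/(r+1)$. Hence
$$\PP[Z_0\le Z]\le\PP[Z_0=0]+\ell\,\PP[Z_0<Z]\le q.$$
The likelihood ratio $\varphi(a)=\PP[Y=a]/\PP[Z_0=a]=e^\delta(1-\delta/\ell)^a$ satisfies $\varphi\le e^\delta$ and $\mathbb E[\varphi(Z_0)^2]=e^{\delta^2/\ell}$. Since $\PP[Y\le Z]=\mathbb E[\varphi(Z_0)\mathbf 1_{Z_0\le Z}]$, the first bound is immediate and the second follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:main}
Let $k$ be sufficiently large and let $\eta=2400\,\frac{\ln\ln k}{\ln k}$. There are arbitrarily large simple graphs $G=(V,E)$, with $E\neq\emptyset$, such that
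$$opt_k(G)\ge\Big(1-\frac{2\eta}{k}\Big)|E|\qquad\mbox{and}\qquad gr_k(G)\le\Big(1-\frac{1-7\eta}{k}\Big)|E|.$$
In particular $\alpha_k\le1-1/k+10\eta/k$.
\end{theorem}

\begin{proof}
Put
$$\Lambda=\ln k,\qquad L=\lfloor\Lambda/\eta^2\rfloor,\qquad J=\lceil k/L^2\rceil.$$
We take $k$ large enough that
\begin{equation}\label{eq:param}
\eta\le\frac1{10},\qquad \max\Big\{4e^4,\ \frac{\Lambda}{2\eta^2}\Big\}\le L\le\Lambda^3,\qquad J\ge L.
\end{equation}
In particular $L\ge50\Lambda$. From now on $k$ is fixed and an integer $b$ tends to infinity. The abbreviation w.h.p.\ and the symbol $o(1)$ refer to this limit.

\paragraph{The graph.}
Let $N=Lb$ and $n=kN$. The vertex set is the disjoint union of \emph{classes} $V_1,\dots,V_k$, each of size $N$. Independently for all pairs, join two vertices of different classes by $\Po(1/b)$ edges, and two vertices of the same class by $\Po(\eta/b)$ edges. We show that both inequalities hold w.h.p.\ for this graph $G$. We condition on $G$ being simple at the end.

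\paragraph{Records.}
Let $s\in[L]$. A \emph{record of depth $s$} consists of the following data.
\begin{enumerate}
\item A set $\mathcal J\subseteq[k]$ of $J$ indices.
\item Pairwise disjoint \emph{blocks} $B_{j,\ell}\subseteq V$, for $j\in\mathcal J$ and $\ell\in[s]$, each of size at most $b$. If $B_{j,\ell}$ is nonempty then $B_{j,1},\dots,B_{j,\ell-1}$ must have size exactly $b$.
\item For each $\ell\in[s]$, a linear order $<_\ell$ on $\mathcal J$.
\end{enumerate}
The vertices of $B_{j,\ell}$ have \emph{index} $j$ and \emph{level} $\ell$. We write $B_{j,\le\ell}$ and $B_{j,<\ell}$ for the corresponding unions of blocks. The set of all records does not depend on the edges of $G$. For $v\in B_{j,\ell}$ let $A_v$ be the event
\begin{equation}\label{eq:event}
|v,B_{j,<\ell}|\le|v,B_{j',\le\ell}|\qquad\mbox{for all $j'\in\mathcal J$ with $j<_\ell j'$.}
\end{equation}
The record is \emph{feasible} if $A_v$ holds for each of its vertices.

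A greedy run has blocks of its own. Let $B_{j,\ell}$ consist of the vertices in positions $(\ell-1)b+1,\dots,\ell b$ of $X_j$, listed in order of arrival, as far as these positions exist.

\medskip
\noindent{\bf Claim 1.} For every greedy run, every $s\in[L]$ and every set $\mathcal J$ of $J$ indices, the blocks of the run form a feasible record under suitable orders $<_\ell$.

\medskip
In $<_\ell$, list first the indices whose parts reach size $\ell b$, in the order in which they do so. Then list the other indices arbitrarily. Let $v\in B_{j,\ell}$ and $j<_\ell j'$. When $v$ arrives, part $j$ has not yet reached size $\ell b$, so neither has part $j'$. At that moment $X_j\supseteq B_{j,<\ell}$ and $X_{j'}\subseteq B_{j',\le\ell}$. The greedy rule gives $|v,X_j|\le|v,X_{j'}|$, which implies (\ref{eq:event}). This proves Claim 1.

\paragraph{Penalties.}
Fix a record of depth $s$. Call a pair $(i,j)\in[k]\times\mathcal J$ \emph{crowded} if $|V_i\cap B_{j,\le s}|>b$. In that case the vertices of $V_i\cap B_{j,\le s}$ are also called crowded. Since $|V_i|=Lb$, each class belongs to at most $L$ crowded pairs. For $v\in V_i\cap B_{j,\ell}$ put
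$$x(v)=\frac{|V_i\cap B_{j,<\ell}|}{b}.$$
Note that $x(v)\le\ell-1$. The \emph{penalty} of a crowded vertex $v$ of level $\ell$ is
\begin{equation}\label{eq:penalty}
c(v)=\max\Big\{0,\ \ \Lambda-(1-\eta)x(v),\ \ \frac12\Big(\Lambda-\frac{x(v)^2}{\ell}\Big)\Big\}\in[0,\Lambda].
\end{equation}
The penalty of the record is the sum of $c(v)$ over its crowded vertices. Finally let
$$q_\ell=2L^4e^{-\min(\ell,\Lambda)},\qquad
p(v)=\begin{cases}e\,kq_\ell\,e^{-c(v)}&\mbox{if $v$ is crowded,}\\ e^2q_\ell&\mbox{otherwise,}\end{cases}$$
where $\ell$ is the level of $v$. We have $kq_\ell\ge1$, and so $p(v)\ge1/k$ for every $v$.

\medskip
\noindent{\bf Claim 2.} Let $T=Jsb$. A fixed record of depth $s$ is feasible with probability at most $e^T\prod_vp(v)$, where $v$ ranges over its vertices.

\medskip
For $v\in B_{j,\ell}$, the event $A_v$ depends only on pairs $uv$ in which $u$ has a lower level than $v$, or has the same level and an index after $j$ in $<_\ell$. No pair is used by both of its ends. So the events $A_v$ are independent.

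Let $r$ be the number of indices after $j$ in $<_\ell$, and suppose first that $r\ge J/L$. We show that $\PP[A_v]\le p(v)$. Write $x=x(v)$. The left side of (\ref{eq:event}) is $\Po(\ell-\delta)$ with $\delta=1+(1-\eta)x$. The $r$ right sides are Poisson with means at most $\ell$, and all $r+1$ variables are independent. Raising the means on the right to $\ell$ can only increase $\PP[A_v]$. Moreover
$$e^{-\ell}+\frac{\ell}{r+1}\le e^{-\ell}+\frac{L^4}{k}\le q_\ell,$$
so Lemma \ref{lem:poisson} applies with $q=q_\ell$.

If $v$ is not crowded then $x\le1$, so $\PP[A_v]\le e^2q_\ell$. If $v$ is crowded we use three bounds, one for each term of (\ref{eq:penalty}). For the last one, note that $\delta^2/\ell\le(1+x)^2/\ell\le x^2/\ell+2$.
\begin{align*}
\PP[A_v]&\le1\le e\,kq_\ell,\\
\PP[A_v]&\le e^\delta q_\ell=e\,kq_\ell\,e^{-(\Lambda-(1-\eta)x)},\\
\PP[A_v]&\le\big(e^{x^2/\ell+2}q_\ell\big)^{1/2}=e\,(kq_\ell)^{1/2}e^{-(\Lambda-x^2/\ell)/2}\le e\,kq_\ell\,e^{-(\Lambda-x^2/\ell)/2}.
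\end{align*}
Thus $\PP[A_v]\le p(v)$ in all cases.

At each level, at most $\lceil J/L\rceil\le2J/L$ indices have $r<J/L$. Their blocks hold at most $2T/L$ vertices in total. For these vertices we use $\PP[A_v]\le1\le kp(v)$. The resulting factor is at most $k^{2T/L}\le e^T$, and Claim 2 follows.

\medskip
\noindent{\bf Claim 3.} W.h.p., for every $s\in[L]$, every feasible record of depth $s$ has penalty less than
$$\Pi_s=Jb\Big(\frac{\Lambda^2}{2}+11s\ln L\Big).$$

Fix $s$ and let $T=Jsb\le n$. We bound the expected number of feasible records with penalty at least $\Pi_s$. Specify a record in four steps.
\begin{enumerate}
\item[(a)] Choose $\mathcal J$, the orders $<_\ell$ and the set of crowded pairs. The number of choices is at most a constant $C_k$ that does not depend on $b$.
\item[(b)] Choose the set $S$ of vertices in the record. Since $|S|\le T$, there are at most $(en/T)^T\le(eL^3)^T$ choices.
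\item[(c)] For each $v\in S$, choose its level $\ell(v)$ and whether it is crowded. There are at most $(2L)^T$ choices. Only those with at most $Jb$ vertices on each level can occur.
\item[(d)] Choose the index of each vertex. There are at most $L$ choices for a crowded vertex and at most $k$ for any other vertex.
\end{enumerate}
Fix the choices in (a)--(c), and let $u$ be the number of vertices of $S$ that are not crowded. There are at most $k^uL^T$ ways to carry out (d). By Claim 2, each resulting record with penalty at least $\Pi_s$ is feasible with probability at most
$$e^{3T}\,e^{-\Pi_s}\,k^{-u}\prod_{v\in S}kq_{\ell(v)}.$$
Each level holds at most $Jb$ vertices, so
\begin{equation}\label{eq:ties}
\prod_{v\in S}kq_{\ell(v)}\le(2L^4)^T\exp\Big(Jb\sum_{\ell\ge1}\max(\Lambda-\ell,0)\Big)\le(2L^4)^Te^{Jb\Lambda^2/2}.
\end{equation}
Multiplying these bounds and using $L\ge4e^4$, the expected number is at most
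$$C_k\,(4e^4L^9)^T\,e^{Jb\Lambda^2/2-\Pi_s}\le C_k\,L^{10T}L^{-11T}=o(1).$$
There are only $L$ values of $s$, so Claim 3 is proved.

\paragraph{Concentrated parts.}
Define a nondecreasing function on $[L]$ by
$$f(s)=\begin{cases}\Lambda&\mbox{if }s\le36\Lambda,\\ \frac12\sqrt{s\Lambda}&\mbox{if }s>36\Lambda.\end{cases}$$
A part $X_j$ of a greedy run is \emph{concentrated} if $|V_i\cap B_{j,\le s}|\ge f(s)b$ for some $i\in[k]$ and some $s\in[L]$. The least such $s$ is the \emph{depth} of the part.

\medskip
\noindent{\bf Claim 4.} If the conclusion of Claim 3 holds, then every greedy run has at most $k/L$ concentrated parts.

\medskip
It suffices to show that fewer than $J$ parts have any given depth $s$, because $L(J-1)\le k/L$. Suppose that $J$ parts have depth $s$, and consider their feasible record of depth $s$ from Claim 1. Let $X_j$ be one of them, and let $V_i$ be a class with $|V_i\cap B_{j,\le s}|\ge f(s)b$. The pair $(i,j)$ is crowded since $f(s)>1$. We show that
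\begin{equation}\label{eq:goal}
\sum_{v\in V_i\cap B_{j,\le s}}c(v)\ge b\Big(\frac{\Lambda^2}{2}+11s\ln L\Big).
\end{equation}
Summing over the $J$ parts then contradicts Claim 3. We use $\eta\Lambda=2400\ln\Lambda\ge800\ln L$.

\paragraph{Case 1:} [$s\le36\Lambda$.]
Number the vertices of $V_i\cap B_{j,\le s}$ as $0,1,2,\dots$ in order of arrival. There are at least $\lceil\Lambda b\rceil$ of them, and vertex number $t$ has $x(v)\le t/b$. By the second term of (\ref{eq:penalty}), the sum in (\ref{eq:goal}) is at least
$$\sum_{t=0}^{\lceil\Lambda b\rceil-1}\Big(\Lambda-(1-\eta)\frac tb\Big)\ge b\int_0^\Lambda\big(\Lambda-(1-\eta)x\big)\,dx=b\,\frac{(1+\eta)\Lambda^2}{2}.$$
Since $\eta\Lambda^2/2\ge400\Lambda\ln L\ge11s\ln L$, we obtain (\ref{eq:goal}).

\paragraph{Case 2:} [$s>36\Lambda$.]
Now $\sqrt{s\Lambda}\ge6\Lambda$. By the minimality of $s$, fewer than $\Lambda b$ vertices of $V_i\cap B_{j,\le s}$ have level at most $36\Lambda$. So at least $(\frac12\sqrt{s\Lambda}-\Lambda)b\ge\frac13\sqrt{s\Lambda}\,b$ of them have a level $\ell>36\Lambda$. For each of these, minimality also gives $x(v)<f(\ell-1)\le\frac12\sqrt{\ell\Lambda}$. The third term of (\ref{eq:penalty}) yields $c(v)\ge3\Lambda/8$. Hence the sum in (\ref{eq:goal}) is at least
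$$\frac b8\,\Lambda\sqrt{s\Lambda}=\Big(\frac1{12}+\frac1{24}\Big)b\Lambda\sqrt{s\Lambda}\ge b\Big(\frac{\Lambda^2}{2}+\frac{s\eta\Lambda}{24}\Big).$$
In the last term we used $\sqrt{s\Lambda}\ge s\eta$, which holds as $s\le\Lambda/\eta^2$. Since $\eta\Lambda/24\ge11\ln L$, we again obtain (\ref{eq:goal}). This proves Claim 4.

\paragraph{Counting uncut edges.}
Call a partition $(X_1,\dots,X_k)$ \emph{mixed} if at least $(1-3\eta)kN^2$ ordered pairs of vertices lie in the same part but in different classes.

\medskip
\noindent{\bf Claim 5.} A greedy run with at most $k/L$ concentrated parts produces a mixed partition.

\medskip
Let $|X_j|=a_jN$, so that $\sum_ja_j=k$. Let $P_jN^2$ be the number of ordered pairs in $X_j$ from different classes. A class has $N$ vertices, so for every $j$,
$$P_j\ge a_j(a_j-1)\ge2a_j-1-\frac54.$$
Suppose that $X_j$ is not concentrated. The set $B_{j,\le L}$ has $\min(a_j,1)N$ vertices. By (\ref{eq:param}), fewer than $f(L)b=\frac12\sqrt{\Lambda/L}\,N\le\eta N$ of them lie in any one class. If $a_j\le1$ then $P_j\ge a_j(a_j-\eta)$. If $a_j>1$ then counting only the pairs that meet $B_{j,\le L}$ gives $P_j\ge(2a_j-1)(1-\eta)$. In both cases $P_j\ge2a_j-1-2\eta a_j$. Therefore
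$$\sum_jP_j\ge k-2\eta k-\frac{5k}{4L}\ge(1-3\eta)k,$$
which proves Claim 5.

\medskip
We can now finish the proof. Let $U=kN^2/(2b)=nL/2$. For a fixed mixed partition, the number of uncut edges is Poisson with mean at least $(1-3\eta)U$. It stochastically dominates $\Po((1-3\eta)U)$. By (\ref{eq:tail}), it is at most $(1-7\eta)U$ with probability at most
$$e^{-8\eta^2U}=e^{-4\eta^2Ln}\le k^{-2n}.$$
There are at most $k^n$ mixed partitions. Together with Claims 3--5, this shows that w.h.p.\ every greedy run leaves at least $(1-7\eta)U$ edges uncut.

W.h.p.\ $G$ has $(k-1+o(1))U$ edges between classes and $(\eta+o(1))U$ edges inside classes. Then $(k-1)U\le|E|\le kU$. So every greedy run leaves at least $(1-7\eta)|E|/k$ edges uncut, while $(V_1,\dots,V_k)$ leaves at most $2\eta|E|/k$ uncut.

Finally, a given pair receives two or more edges with probability at most $1/(2b^2)$. So $G$ is simple with probability at least
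$$\Big(1-\frac1{2b^2}\Big)^{n^2/2}=e^{-k^2L^2/4}+o(1).$$
This is bounded away from zero, and hence both inequalities still hold w.h.p.\ when $G$ is conditioned to be simple. The bound on $\alpha_k$ follows from $(1-2\eta/k)^{-1}\le1+3\eta/k$.
\end{proof}

The conditioned graph has independent edges, with probability $1/(b+1)$ between classes and $\eta/(b+\eta)$ inside them. So the theorem describes a typical graph of this block model.

\section{Greedy Property for a Fixed Number of Parts}
Theorem \ref{thm:main} needs a very large $k$. We next show that the theorem of \cite{BD} for $\mathsf{MaxCut}$ already fails with three parts. With two parts, a single edge to one part sends a vertex to the other. With three parts a choice remains, and edges of negligible total weight can decide it wrongly.

\begin{theorem}\label{thm:fixed}
For every $k\ge3$ there is $c_k>0$ with the following property. For every $\epsilon>0$ there is a graph $G=(V,E)$ on $k^3-k$ vertices, with parallel edges, such that $opt_k(G)\ge(1-\epsilon)|E|$ and $gr_k(G)\le(1-c_k)|E|$. In particular $\alpha_k<1$. Moreover $\alpha_3\le65/66$.
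\end{theorem}

\begin{proof}
The vertices are the triples $(a,i,j)$ with $0\le a\le k$ and distinct $i,j\in[k]$. We say that $(a,i,j)$ lies in \emph{group} $a$ and \emph{class} $i$. Call a pair of vertices \emph{heavy} if
\begin{enumerate}
\item[(i)] they lie in the same group and in different classes, or
\item[(ii)] they are $(0,i,j)$ and $(a,j,i)$ for some $a\ge1$.
\end{enumerate}
Join each heavy pair by $M$ parallel edges, and join any two vertices of the same class by one edge. Let $h$ be the number of heavy pairs and $t$ the number of edges inside classes. Neither number depends on $M$. We have $|E|=Mh+t$, and the partition into classes shows that $opt_k(G)\ge Mh$.

Suppose that some greedy run separates all heavy pairs. By (i), within a group the $k$ classes use disjoint nonempty sets of parts, so each uses exactly one part. Name the parts so that class $i$ of group $0$ lies in $X_i$. By (ii), class $i$ of any other group avoids $X_j$ for all $j\ne i$. So $X_i$ ends up being exactly class $i$.

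Consider the first vertex to arrive from each of the $k+1$ groups. Two of these vertices lie in the same class. Let $v=(a,i,j)$ be the later of the two. When $v$ arrives it has an edge to $X_i$. No other vertex of its group has arrived, and all of its neighbors outside the group lie in classes $i$ and $j$. As $k\ge3$, some part contains no neighbor of $v$. Hence the run does not put $v$ in $X_i$, a contradiction.

So $gr_k(G)\le M(h-1)+t$. Taking $M$ large proves the first statement with $c_k=1/(h+1)$, and letting $M\to\infty$ gives $\alpha_k\le1-1/h$. For $k=3$ we have $h=4\cdot12+3\cdot6=66$.
\end{proof}

Could the best order have exactly the trivial ratio $1-1/k$ for some fixed $k$? The following theorem rules this out, so some error term in Theorem \ref{thm:main} is unavoidable. It does not need favorable ties.

\begin{theorem}[Lower bound]\label{thm:positive}
Let $k\ge2$ and let $\mathbf A$ be a deterministic online greedy algorithm for $\mkc$, with any rule for breaking ties. Every graph $G$ has an order $\pi$ such that
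$$\mathbf A(G,\pi)\ge\Big(1-\frac1k+\frac1{2k^3}\Big)opt_k(G).$$
\end{theorem}

\begin{proof}
Fix an optimal partition into classes $V_1,\dots,V_k$. Let $H=opt_k(G)$ and $I=|E|-H$. We construct $\pi$ while running $\mathbf A$. At any moment let $R$ be the set of vertices not yet revealed. For $v\in R$ put
$$m(v)=\min_j|v,X_j|\qquad\mbox{and}\qquad a(v)=\frac1k\sum_j|v,X_j|.$$
The \emph{gain} of $v$ is the value of $a(v)-m(v)$ when $v$ arrives. If $g$ is the sum of all gains then
\begin{equation}\label{eq:gain}
\mathbf A(G,\pi)=\Big(1-\frac1k\Big)(H+I)+g.
\end{equation}
Define
$$Z_{i,j}=\sum_{v\in V_i\cap R}\big(|v,X_j|-m(v)\big)\qquad\mbox{and}\qquad\Phi=\max_{i,j}Z_{i,j}.$$
Vertices are revealed in phases until $R$ is empty. Each phase has a pair $(i,j)$, chosen as follows.
\begin{enumerate}
\item If $\Phi>0$, choose $(i,j)$ with $Z_{i,j}=\Phi$. As long as some $v\in V_i\cap R$ has $|v,X_j|>m(v)$, reveal such a vertex.
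\item If $\Phi=0$, reveal one arbitrary vertex. Let $V_i$ be its class and let $X_j$ be a part in which $\mathbf A$ did not put it.
\end{enumerate}
In either case the phase reveals at least one vertex. All vertices that it reveals belong to $V_i$, and none of them enters $X_j$.

Let $\Phi_t$ be the value of $\Phi$ at the start of phase $t$. After the last phase $\Phi=0$. Let $g_t$ be the total gain in phase $t$. Among the edges whose earlier end is revealed in phase $t$, let $I_t$ count those inside a class and $H_t$ those between classes. Then $\sum_tI_t=I$ and $\sum_tH_t=H$.

\medskip
\noindent{\bf Claim 1.} $\Phi_t\le kg_t+I_t$.

\medskip
We may assume $\Phi_t>0$. During the phase $Z_{i,j}$ falls from $\Phi_t$ to $0$. Revealing $v$ removes the term $|v,X_j|-m(v)$, which is at most $k(a(v)-m(v))$. It also lowers the term of each remaining $u\in V_i$ by at most the number of edges between $u$ and $v$. Summing over the phase proves Claim 1.

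\medskip
\noindent{\bf Claim 2.} $H_t\le k^2(\Phi_t+\Phi_{t+1})$.

\medskip
Consider
$$D=\sum_{u\in R\setminus V_i}\big(a(u)-|u,X_j|\big)=\sum_{i'\ne i}\Big(\frac1k\sum_{j'}Z_{i',j'}-Z_{i',j}\Big).$$
All $Z_{i',j'}$ lie in $[0,\Phi]$, so $|D|\le k\Phi$ at all times. During the phase neither $R\setminus V_i$ nor $X_j$ changes. Hence $D$ increases by exactly $H_t/k$, which proves Claim 2.

\medskip
Summing both claims over all phases gives $H\le2k^2\sum_t\Phi_t\le2k^2(kg+I)$. Thus $g\ge H/(2k^3)-I/k$. By (\ref{eq:gain}),
$$\mathbf A(G,\pi)\ge\Big(1-\frac1k+\frac1{2k^3}\Big)H+\Big(1-\frac2k\Big)I,$$
and the last term is nonnegative.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:positive} together give (\ref{eq:summary}). With Theorem \ref{thm:fixed} they show that $1-\alpha_k=\Theta(1/k)$ over the whole range $k\ge3$.

\medskip
\noindent{\sc Remarks.} 1. The edges inside the classes are essential in Theorem \ref{thm:main}, since $gr_k(G)=|E|$ whenever $G$ is $k$-colorable. The proof reflects this. Early ties contribute $b\Lambda^2/2$ per part to the exponent in (\ref{eq:ties}), while Case 1 of Claim 4 charges $(1+\eta)b\Lambda^2/2$. The whole margin comes from those edges.\\
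\indent 2. Our negative results cover every order and every way of breaking ties, but only greedy algorithms. They say nothing about online algorithms that may put a vertex in a part to which it does not have the fewest edges.\\
\indent 3. We have not determined the second-order term in (\ref{eq:summary}). We also do not know whether the parallel edges in Theorem \ref{thm:fixed} can be avoided for small $k$, in particular for $k=3$.

\end{document}
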